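# A Short Proof of the Recovery Guarantee for Transfer Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zhang, Moore, Kamaleswaran and Xie bound the error of an inverse probability weighted estimator whose propensity score is transferred from a source domain by $\ell_1$ regularization. Their proof imports a Lasso tail inequality for approximately sparse vectors. We give a short proof whose only outside input is Hoeffding's inequality. It keeps their assumptions, tuning parameter and confidence level, and it gives a smaller constant. The argument also covers the doubly robust estimator, subject to a bound on the fitted outcome coefficients that we show cannot be dropped.

## 1 Introduction

Inverse probability weighting (IPW) estimates an average causal effect from a fitted propensity score (PS), and a small study may have too few subjects to fit one. The $\ell_1$-TCL method of Wei et al. (2023) fits the PS model on a large source sample and then corrects it on the target sample under an $\ell_1$ penalty. Their main theorem (Theorem 1, in their Appendix C) says that $n\gg s^2\log d$ target subjects suffice when source data are abundant and the two PS parameters differ in $s$ of $d$ coordinates. This note proves that theorem from first principles.

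### 1.1 Literature

The only earlier proof we know is that of Wei et al. Its central step is given as a list of changes to the proof of Theorem 6 of Bastani (2021). Bastani treats the correction as a Lasso whose target is a sparse vector plus the source estimation error, and she develops a tail inequality for that situation. The resulting bound pays for the source error twice, through terms in $1/\psi$ and $1/\psi^2$, where $\psi$ is the smallest eigenvalue of the source covariance matrix.

Related analyses work under other hypotheses. Li et al. (2022) and Tian and Feng (2023) take the target parameter itself to be sparse. Wang et al. (2026) transfer outcome models when the propensities are known. In Takada and Fujisawa (2020) the error of the initial estimate enters through its $\ell_1$ norm, as it does here, but their eigenvalue condition is imposed on a set that depends on that estimate.

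Our tools are classical. The basic inequality, the compatibility condition and the convexity argument of Remark 2 can be found in Bühlmann and van de Geer (2011, Chapter 6). Absorbing a remainder by assuming that the error exceeds it is familiar from proofs of oracle inequalities, for example in van de Geer (2016, Chapter 2). Bounding a regression adjustment by covariate imbalance times an $\ell_1$ norm follows Athey et al. (2018).

### 1.2 Contribution

We arrange these tools so that no theory of approximate sparsity is needed.

1. The source estimate is only the center of the penalty. The triangle inequality removes it and leaves an exactly sparse problem. It never meets the target design, and no $1/\psi^2$ term arises.
2. One convexity inequality handles both fitting steps, without optimality conditions or matrix inverses.
3. One signed weight handles both treatment groups. All the probability is in a single union bound, taken at the true parameters.

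### 1.3 Notations

We write $\|\cdot\|_p$ for the $\ell_p$ norm, and $u_I$ for the vector $u$ with its coordinates outside $I$ set to zero. The subscripts $\mathtt s$ and $\mathtt t$ mark the source and the target. The italic $s$ is the sparsity level, with $0\le s\le d$.

## 2 Methodology

### 2.1 Problem setup

The target sample $(x_i,z_i,y_i)$, $i\le n$, consists of independent copies of $(X,Z,Y)$. Here $X\in\mathbb R^d$, $Z\in\{0,1\}$ and $Y=ZY_1+(1-Z)Y_0$. The potential outcomes $(Y_0,Y_1)$ are independent of $Z$ given $X$, and the estimand is $\tau=\mathbb E[Y_1-Y_0]$. The source sample consists of $n_{\mathtt s}$ independent copies of $(X_{\mathtt s},Z_{\mathtt s},Y_{\mathtt s})$.

Throughout, the PS model is correctly specified:
$$
\mathbb P(Z=1\mid X)=g(X^\top\beta_{\mathtt t}),\qquad 
\mathbb P(Z_{\mathtt s}=1\mid X_{\mathtt s})=g(X_{\mathtt s}^\top\beta_{\mathtt s}),
$$
where $g=G'$ for a known function $G$ on an interval. The difference $\Delta=\beta_{\mathtt t}-\beta_{\mathtt s}$ has support $I$, with $|I|\le s$.

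### 2.2 The estimators

Define the target loss, covariance matrix and score by
$$
F(b)=\frac1n\sum_{i=1}^n\big[G(x_i^\top b)-z_ix_i^\top b\big],\quad
\Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top,\quad
\xi=\frac1n\sum_{i=1}^n\big(z_i-g(x_i^\top\beta_{\mathtt t})\big)x_i .
$$
We set $F(b)=+\infty$ if some $x_i^\top b$ lies outside the domain of $G$. Define $F_{\mathtt s},\Sigma_{\mathtt s},\xi_{\mathtt s}$ in the same way from the source sample and $\beta_{\mathtt s}$. The two fitting steps are
$$
\hat\beta_{\mathtt s}\in\arg\min_bF_{\mathtt s}(b),\qquad
\hat\beta_{\mathtt t}\in\arg\min_b\big\{F(b)+\lambda\|b-\hat\beta_{\mathtt s}\|_1\big\}. \tag{1}
$$
The transfer learning IPW estimator is
$$
\hat\tau_{\rm TLIPW}=\frac1n\sum_{i=1}^nw_i(\hat\beta_{\mathtt t})\,y_i,\qquad 
w_i(b)=\frac1{g(x_i^\top b)+z_i-1}. \tag{2}
$$
The weight equals $1/g$ for a treated subject and $-1/(1-g)$ for a control.

Given fitted outcome coefficients $\hat\alpha_0,\hat\alpha_1$, and writing $\hat g_i=g(x_i^\top\hat\beta_{\mathtt t})$, the doubly robust estimator is
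$$
\hat\tau_{\rm TLDR}=\hat\tau_{\rm TLIPW}-\frac1n\sum_{i=1}^n(z_i-\hat g_i)\left(\frac{x_i^\top\hat\alpha_1}{\hat g_i}+\frac{x_i^\top\hat\alpha_0}{1-\hat g_i}\right). \tag{3}
$$

## 3 Theoretical Analysis

**Main theoretical results.** Let $n,n_{\mathtt s}\to\infty$ with
$$
s\sqrt{\log d/n}\to0,\qquad nd^2/n_{\mathtt s}=O(1), \tag{4}
$$
while the constants in the assumptions stay fixed. For $s\ge1$, with probability at least $1-1/n$,
$$
|\hat\tau_{\rm TLIPW}-\tau|=O\left(s\sqrt{\frac{\log(nd)}n}+sd\sqrt{\frac{\log(nd)}{n_{\mathtt s}}}\right).
$$
The same holds for $\hat\tau_{\rm TLDR}$ when $\|\hat\alpha_0\|_1$ and $\|\hat\alpha_1\|_1$ are bounded. The formal theorems of Wei et al. also have $\log(nd)$. Their informal summary writes $\log d$, which is equivalent when $\log n=O(\log d)$. Appendices A and B give the exact statements and complete proofs.

**Interpretations.** Moving the center of the penalty in (1) from $\hat\beta_{\mathtt s}$ to $\beta_{\mathtt s}$ changes the objective by at most $\lambda\|\hat\beta_{\mathtt s}-\beta_{\mathtt s}\|_1$, uniformly in $b$. If the target error exceeded our bound, it would be more than five times the source error. The change in the objective would then be a small multiple of $\lambda$ times the target error. That is the form of the ordinary Lasso noise term, so the penalty absorbs the two together.

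## 4 Conclusion and Discussion

The main guarantee for $\ell_1$-TCL follows from two comparisons of objective values and one union bound. The argument uses no independence between the two samples. It also extends to the sigmoid link, which the original strong convexity assumption excludes on $\mathbb R$ (Remark 2). We do not treat the additional results of Wei et al. that assume a correct outcome model instead of a correct PS model.

## Appendix A. Recovery Guarantee for TLIPW

The four assumptions below regroup the seven of Wei et al.

### A.1 Guarantee for the transferred PS parameter

**Assumption 1 (design).** The eigenvalues of $\Sigma_{\mathtt s}$ are at least $\psi>0$. For some $\phi>0$, we have $|I|\,u^\top\Sigma u\ge\phi^2\|u_I\|_1^2$ whenever $\|u_{I^c}\|_1\le3\|u_I\|_1$.

**Assumption 2 (strong convexity).** For some $\gamma>0$ and all $t,t'$ in the domain of $G$,
$$G(t')-G(t)\ge g(t)(t'-t)+\tfrac\gamma2(t'-t)^2.$$

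The following lemma is deterministic.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$ satisfy*
$$
\|\xi\|_\infty\le\frac\lambda{10},\qquad\|\xi_{\mathtt s}\|_\infty\le\frac\lambda{2d}. \tag{5}
$$
*Then*
$$
\|\hat\beta_{\mathtt t}-\beta_{\mathtt t}\|_1\le R:=\frac{5\lambda}\gamma\max\left\{\frac1\psi,\frac s{\phi^2}\right\}.
$$

### A.2 Guarantee for the plug-in estimator

**Assumption 3 (boundedness and overlap).** Almost surely $\|X\|_\infty,\|X_{\mathtt s}\|_\infty\le M_X$, $|Y|\le M_Y$ and $m_g\le g(X^\top\beta_{\mathtt t})\le1-m_g$, where $0<m_g<1/2$.

**Assumption 4 (smoothness).** The function $g$ is $L$-Lipschitz.

Assumption 1 concerns the realized covariates. When we say that a bound holds with probability at least $1-1/n$, we mean that there is an event of that probability on which Assumption 1 implies the bound.

Put
$$
\rho=\sqrt{\frac{\log(nd)}n\max\Big\{1,\frac{nd^2}{25n_{\mathtt s}}\Big\}},\quad
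K=\frac1{8\psi^2}+\frac1\psi+\frac1{\phi^2},\quad
C_1=\frac{100\sqrt5\,M_X^2M_YLK}{\sqrt2\,m_g^2\gamma}.
$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $n\ge6$, and take*
$$
\lambda=\sqrt{\frac{5M_X^2\log(6nd)}{2n}\max\Big\{25,\frac{nd^2}{n_{\mathtt s}}\Big\}}. \tag{6}
$$

*(I) If $\eta:=LM_XR\le m_g/2$, then with probability at least $1-1/n$,*
$$
|\hat\tau_{\rm TLIPW}-\tau|\le\frac{2M_Y\eta}{m_g^2}+\frac{2M_Y}{m_g}\sqrt{\frac{\log n}n}.
$$

*(II) In the regime (4) with $s\ge1$, for all large $n$, with probability at least $1-1/n$,*
$$
|\hat\tau_{\rm TLIPW}-\tau|\le C_1s\rho+\frac{2M_Y}{m_g}\sqrt{\frac{\log n}n}.
$$

**Remark 1.** Part (II) is Theorem 1 of Wei et al. without their factor $1+\delta$. They too derive this form for $s\ge1$. Part (I) includes $s=0$, and it improves the bound that their proof gives in that case.

### A.3 Proofs

**Proof of Lemma 1.** Averaging Assumption 2 over the sample and applying Hölder's inequality gives, for every $u$,
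$$
F(\beta_{\mathtt t}+u)-F(\beta_{\mathtt t})\ge\frac\gamma2u^\top\Sigma u-\|\xi\|_\infty\|u\|_1. \tag{7}
$$
The same inequality holds in the source domain. Apply it there to $v=\hat\beta_{\mathtt s}-\beta_{\mathtt s}$. Since $v^\top\Sigma_{\mathtt s}v\ge\psi\|v\|_1^2/d$,
$$
0\ge F_{\mathtt s}(\hat\beta_{\mathtt s})-F_{\mathtt s}(\beta_{\mathtt s})\ge\frac{\|v\|_1}{2d}\big(\gamma\psi\|v\|_1-\lambda\big).
$$
Hence $\|v\|_1\le\lambda/(\gamma\psi)\le R/5$.

Now let $u=\hat\beta_{\mathtt t}-\beta_{\mathtt t}$, $r=\|u\|_1$ and $a=\|u_I\|_1$. Suppose that $r>R$, so that $\|v\|_1<r/5$. By the triangle inequality, and because $\Delta$ vanishes outside $I$,
$$
\|\hat\beta_{\mathtt t}-\hat\beta_{\mathtt s}\|_1-\|\beta_{\mathtt t}-\hat\beta_{\mathtt s}\|_1
\ge\|\Delta+u\|_1-\|\Delta\|_1-2\|v\|_1
\ge(r-2a)-\frac{2r}5 .
$$
The penalized objective is no larger at $\hat\beta_{\mathtt t}$ than at $\beta_{\mathtt t}$. With (5) and (7), this gives
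$$
0\ge\frac\gamma2u^\top\Sigma u-\frac{\lambda r}{10}+\lambda\Big(\frac{3r}5-2a\Big),
\qquad\text{that is,}\qquad
r\le4a-\frac\gamma\lambda u^\top\Sigma u .
$$
In particular $0<r\le4a$. So $I$ is nonempty and $u$ lies in the cone of Assumption 1. Using that assumption and then maximizing over $a$,
$$
r\le4a-\frac{\gamma\phi^2}{\lambda s}a^2\le\frac{4\lambda s}{\gamma\phi^2}<R,
$$
a contradiction. ∎

We use Hoeffding's (1963) inequality in the following form. Suppose that $N$ independent variables each lie in an interval of length at most $c$. Then, with probability at least $1-p$, their average is within $c\sqrt{\log(2/p)/(2N)}$ of its mean.

**Proof of Theorem 1.** (I) Given the covariates of its own sample, each coordinate of $\xi$ or $\xi_{\mathtt s}$ is an average of independent centered variables with $c=M_X$. The variables $w_i(\beta_{\mathtt t})y_i$ are independent with $c=2M_Y/m_g$. They have mean $\tau$, because $\mathbb E[Z\mid X,Y_0,Y_1]=g(X^\top\beta_{\mathtt t})$.

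Take $p=1/(3nd)$ for each of the $2d$ coordinates and $p=1/(3n)$ for the last average. With probability at least $1-1/n$,
$$
\|\xi\|_\infty\le M_X\sqrt{\frac{\log(6nd)}{2n}}\le\frac\lambda{\sqrt{125}},\qquad
\|\xi_{\mathtt s}\|_\infty\le M_X\sqrt{\frac{\log(6nd)}{2n_{\mathtt s}}}\le\frac\lambda{\sqrt5\,d},
$$
and
$$
\Big|\frac1n\sum_{i=1}^nw_i(\beta_{\mathtt t})y_i-\tau\Big|\le\frac{2M_Y}{m_g}\sqrt{\frac{\log(6n)}{2n}}\le\frac{2M_Y}{m_g}\sqrt{\frac{\log n}n}. \tag{8}
$$
On this event (5) holds. By Lemma 1, replacing $\beta_{\mathtt t}$ with $\hat\beta_{\mathtt t}$ moves the denominator of $w_i$ by at most $LM_XR=\eta$. At $\beta_{\mathtt t}$ that denominator has absolute value at least $m_g$, so
$$
|w_i(\hat\beta_{\mathtt t})-w_i(\beta_{\mathtt t})|\le\frac{\eta\,|w_i(\beta_{\mathtt t})|}{m_g-\eta}\le\frac{2\eta}{m_g^2}. \tag{9}
$$
Since $|y_i|\le M_Y$, (8) and (9) prove (I).

(II) We have $R\le5\lambda Ks/\gamma$. Also $\lambda\le5\sqrt5M_X\rho$, because $\log(6nd)\le2\log(nd)$. Together these give
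$$2M_Y\eta/m_g^2\le C_1s\rho/\sqrt2 .$$
It remains to check that $s\rho\to0$, for then $\eta\le m_g/2$ eventually. Either $s\le n^{1/4}$ or $d\ge s>n^{1/4}$, so
$$
\frac{s^2\log n}n\le\max\Big\{\frac{\log n}{\sqrt n},\frac{4s^2\log d}n\Big\}\to0 .
$$
With (4), this gives $s\rho\to0$. ∎

The proof of the main theorem is complete. What follows are extensions.

**Remark 2 (sigmoid link).** Assumption 2 fails on $\mathbb R$ for $G(t)=\log(1+e^t)$. If the overlap condition also holds in the source domain, Theorem 1 remains true for this link with $L=1/4$, $\gamma=m_g/4$ and the strict condition $\eta<m_g/2$.

To see this, put $R'=m_g/(2LM_X)>R$. Within $\ell_1$ distance $R'$ of the true parameter, all propensities in the corresponding sample lie in $[m_g/2,1-m_g/2]$. There $G''=g(1-g)\ge\gamma$, so (7) holds in this ball, in both domains.

If an estimator lay outside its ball, take the point at distance $R'$ on the segment joining the truth to it. By convexity, the objective at that point is no larger than at the truth. This is the only property of the estimators used in Lemma 1, so its proof gives $R'\le R$, a contradiction. Apply this first to the source and then to the target. Both estimators thus lie in their balls, and the proofs go through unchanged.

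## Appendix B. Recovery Guarantee for TLDR

### B.1 Guarantee for the plug-in estimator

**Theorem 2.** *Assume the hypotheses of Theorem 1(II), with $\log(10nd)$ in place of $\log(6nd)$ in (6). Let $\hat\alpha_0,\hat\alpha_1$ depend on the data in any way, and put $A=\max_k\|\hat\alpha_k\|_1$. For all large $n$, with probability at least $1-1/n$,*
$$
|\hat\tau_{\rm TLDR}-\tau|\le C_4(A)\,s\rho+\frac{2M_Y}{m_g}\sqrt{\frac{\log n}n},
\qquad
C_4(A)=\frac{100\sqrt5\,M_X^2(M_XA+M_Y/m_g)LK}{\sqrt2\,m_g\gamma}.
$$

When $A\le M_\alpha$, this implies the bound in Theorem 3(I) of Wei et al., with their constants. Their statement bounds only the true target coefficients by $M_\alpha$. Their proof uses $A\le M_\alpha$, citing a lemma whose hypotheses that statement does not include.

**Remark 3 (a bound on $A$ is needed).** Let $g(t)=t$ on $[0,1]$ and $n_{\mathtt s}=n^2$. Let the covariate be $(1,W)$, where $W$ is Bernoulli with mean $1/n$ in the target and $1/2$ in the source. Take $\beta_{\mathtt t}=(1/2,0)$, $\beta_{\mathtt s}=(1/4,0)$, target outcomes $Y_0=Y_1=0$, and source outcomes $Y_{\mathtt s}=nZ_{\mathtt s}W_{\mathtt s}$.

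With probability tending to one, least squares on the two source groups returns $\hat\alpha_1=(0,n)$ and $\hat\alpha_0=0$, and $\psi=1/10$ is valid. With probability tending to $1/(2e)$, exactly one target subject has $W=1$ and that subject is a control. Then $\phi^2=1/2$ is valid. The source coefficients fit both target groups exactly, so an $\ell_1$ correction of any strength leaves them unchanged. Formula (3) now gives $\hat\tau_{\rm TLDR}=1$, although $\tau=0$ and the true target coefficients vanish.

### B.2 Proof

For $k\in\{0,1\}$, define the covariate imbalance
$$
B_k(b)=\frac1n\sum_{i=1}^n\big(1-\mathbf 1\{z_i=k\}\,|w_i(b)|\big)x_i .
$$
Whenever all $\hat g_i$ lie in $(0,1)$, formula (3) reads
$$
\hat\tau_{\rm TLDR}=\hat\tau_{\rm TLIPW}+\hat\alpha_1^\top B_1(\hat\beta_{\mathtt t})-\hat\alpha_0^\top B_0(\hat\beta_{\mathtt t}). \tag{10}
$$

Repeat the proof of Theorem 1 with $p=1/(5nd)$ and $p=1/(5n)$. Again $\eta\to0$. For large $n$, outside an event of probability $3/(5n)$, both (8) and (9) hold and all $\hat g_i$ lie in $(0,1)$.

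Given the covariates, each coordinate of $B_k(\beta_{\mathtt t})$ is a centered average with $c=M_X/m_g$. The variables $|w_i(\beta_{\mathtt t})|$ lie in $[0,1/m_g]$ and have mean $2$. Apply Hoeffding's inequality to these with $p=1/(10nd)$ and $p=1/(5n)$, respectively. Outside a further event of probability $2/(5n)$,
$$
\max_k\|B_k(\beta_{\mathtt t})\|_\infty\le\frac{M_X}{m_g}\sqrt{\frac{\log(20nd)}{2n}}\le\frac\lambda{10m_g},
\qquad
\frac1n\sum_{i=1}^n|w_i(\beta_{\mathtt t})|\le2+o(1).
$$

Assumptions 2 and 4 force $\gamma\le L$, and the diagonal of $\Sigma_{\mathtt s}$ shows that $\psi\le M_X^2$. Hence $M_X\eta\ge5\lambda LM_X^2/(\gamma\psi)\ge5\lambda$. By the first inequality in (9), for large $n$,
$$
\sum_{k=0}^1\|B_k(\hat\beta_{\mathtt t})\|_\infty\le\frac{M_X\eta}{25m_g}+\frac{(2+o(1))M_X\eta}{m_g-\eta}\le\frac{3M_X\eta}{m_g}.
$$
Hölder's inequality in (10), together with (8) and (9), gives
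$$
|\hat\tau_{\rm TLDR}-\tau|\le\frac{3\eta}{m_g}\Big(M_XA+\frac{M_Y}{m_g}\Big)+\frac{2M_Y}{m_g}\sqrt{\frac{\log n}n}.
$$
Finally, $\eta\le5LM_X\lambda Ks/\gamma$ and $\lambda=(1+o(1))\,5\sqrt{5/2}\,M_X\rho$. The first term is therefore at most $(3/4+o(1))\,C_4(A)s\rho$, where the $o(1)$ is deterministic and does not depend on $A$. ∎
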